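# Convergence Rates for the Spectral Bundle Method with One Multiplier Update per Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method of Helmberg, Kiwiel and Rendl treats the inequalities of a semidefinite program by one multiplier update per function evaluation. Their theorem guarantees convergence but gives no rate. We bound the number of evaluations that this algorithm needs to reach accuracy $\varepsilon$. For every bundle size it is $O(\varepsilon^{-3})$ if a dual solution exists, and $O(\varepsilon^{-1})$ under quadratic growth. The latter bound drops to $O(\log^2(1/\varepsilon))$ if the dual solutions are nondegenerate and each evaluation supplies at least as many leading eigenvectors as the largest optimal eigenvalue multiplicity. For fixed constraints with a positive definite feasible point, quadratic growth and nondegeneracy hold for almost every cost matrix. Examples show that the orders $\varepsilon^{-1}$ and $\log^2(1/\varepsilon)$ are attained. A variant with a different acceptance test, and still at most one update per evaluation, converges linearly under strict complementarity, nondegeneracy and the same eigenvector condition.

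## 1 Introduction

Semidefinite relaxations in combinatorial optimization are commonly strengthened by large numbers of linear inequalities. The spectral bundle method [13] approaches such relaxations through an eigenvalue problem in the dual variables. Each iteration needs a few extreme eigenvectors and the solution of a small quadratic semidefinite program. Inequalities impose sign constraints on the dual variables, which make this subproblem much more expensive.

Helmberg, Kiwiel and Rendl [12] avoid the expense by freezing the multipliers of the sign constraints while the subproblem is solved, and updating them once afterwards. Their Theorem 1 states that the objective values still tend to the infimum, and that the iterates converge to a minimizer if there is one. A complete treatment and extensions appear in [11, 16]. To our knowledge no rate has been proved for this scheme.

Much more is known when the subproblems are solved exactly. The proximal bundle method then needs $O(\varepsilon^{-3})$ evaluations [15], and $O(\varepsilon^{-1})$ under quadratic growth [4]; see also [9, 17]. For equality constraints, Ding and Grimmer [6] prove linear convergence of the spectral bundle method under strict complementarity, given enough leading eigenvectors and a suitable weight. For inequality constraints the closest result is due to Angell and McCallum [2]. They obtain $O(\varepsilon^{-3})$ in general and $O(\varepsilon^{-1})$ under strict complementarity, with the multiplier updates repeated until convergence in every iteration. The locally linear low-rank scheme of Liu et al. [18] also admits several cones, and it too counts exact joint solves.

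In this paper we show that a single update suffices for both bounds of [2] on the dual objective. Our main result improves $O(\varepsilon^{-1})$ to $O(\log^2(1/\varepsilon))$ for the algorithm of [12], with any fixed weight. It assumes quadratic growth, nondegenerate dual solutions and enough leading eigenvectors per evaluation. The dual solution need not be unique. Without the growth assumption we still obtain $o(\varepsilon^{-1})$.

The squared logarithm cannot be improved, so the method need not converge linearly even on a nondegenerate, strictly complementary program with an exact model. The reason is that an outdated multiplier causes an error of first order in the function value, while the descent test asks for a decrease of second order. Without nondegeneracy the method can need order $\varepsilon^{-1}$ evaluations where exact subproblem solutions need $O(\log(1/\varepsilon))$. Throughout, eigenvectors and solutions of the small semidefinite subproblem are taken to be exact, and constants depend on the instance.

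Section 2 sets up the programs and the regularity conditions. Section 3 collects two estimates on leading eigenspaces. The rates are proved in Section 4. Section 5 removes one logarithm, under strict complementarity, by changing the acceptance test. Section 6 contains the lower bounds.

## 2 Semidefinite Programs and Regularity

We write $\mathcal S_n$ for the symmetric matrices of order $n$, with the trace inner product and the Frobenius norm. The data are $C,A_1,\dots,A_m\in\mathcal S_n$, $b\in\mathbb R^m$, and the index set $J\subset\{1,\dots,m\}$ of the inequalities, with complement $\bar J$. Put $\mathcal A(W)=(\langle A_i,W\rangle)_i$, $\mathcal A^T(y)=\sum_i y_iA_i$, and

$$\mathcal W=\{W\succeq0:\operatorname{tr}W=1\},\qquad S=\{y:y_J\ge0\},\qquad T=\{\eta:\eta_J\ge0,\ \eta_{\bar J}=0\}.$$

As in [12], the trace of the primal matrix is fixed and scaled to one. The primal and dual problems are

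$$\text{(P)}\quad\max\{\langle C,W\rangle:\mathcal A(W)+\eta=b,\ W\in\mathcal W,\ \eta\in T\},$$

$$\text{(D)}\quad\min_{y\in S}f(y),\qquad f(y)=\lambda_{\max}(M(y))+\langle b,y\rangle,\qquad M(y)=C-\mathcal A^T(y).$$

Let $f^*$ be the infimum and $Y^*$ the solution set of (D). Set $Z(y)=\lambda_{\max}(M(y))I-M(y)\succeq0$.

A pair $w=(W,\eta)\in\mathcal W\times T$ has the residual $g(w)=b-\eta-\mathcal A(W)$ and defines the affine function $\ell_w(y)=\langle C,W\rangle+\langle g(w),y\rangle$. Its error at $y\in\mathbb R^m$ is

$$e_y(w):=f(y)-\ell_w(y)=\langle Z(y),W\rangle+\langle\eta,y\rangle.\tag{1}$$

For $y\in S$ both terms are nonnegative. The subgradients at $y\in S$ of $f$ plus the indicator function of $S$ are exactly the vectors $g(w)$ with $e_y(w)=0$. Hence, if $Y^*\ne\emptyset$, then (P) has value $f^*$ and each of its solutions $(W^*,\eta^*)$ satisfies

$$f(y)-f^*=\langle Z(y),W^*\rangle+\langle\eta^*,y\rangle\qquad(y\in\mathbb R^m).\tag{2}$$

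For $y\in S$ let $\mathcal I(y)=\bar J\cup\{i\in J:y_i>0\}$, and let the columns of $U\in\mathbb R^{n\times s}$ be an orthonormal basis of $\ker Z(y)$. Following [1], we call $y$ *nondegenerate* if $I_s$ and the matrices $U^TA_iU$, $i\in\mathcal I(y)$, span $\mathcal S_s$. Each of the following conditions includes $Y^*\neq\emptyset$.

- **(ND)** Every point of $Y^*$ is nondegenerate.
- **(SC)** Some $y^\circ\in Y^*$ and some solution $(W^*,\eta^*)$ of (P) satisfy $W^*+Z(y^\circ)\succ0$ and $\eta_i^*+y_i^\circ>0$ for all $i\in J$.
- **(G$_\theta$)**, for $\theta\in[0,1]$. On every bounded subset of $S$ there is a $\Gamma$ with $\operatorname{dist}(y,Y^*)^2\le\Gamma\,(f(y)-f^*)^{1-\theta}$.

Condition (G$_0$) is quadratic growth, and (G$_1$) only says that $Y^*\ne\emptyset$. The functions $f$ and $\operatorname{dist}(\cdot,Y^*)$ are continuous and semialgebraic. By the Łojasiewicz inequality [3, Cor. 2.6.7], if $Y^*\neq\emptyset$, then on each bounded subset of $S$ the growth inequality holds with some $\theta<1$.

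Let $q^*=\max_{y\in Y^*}\dim\ker Z(y)$. Counting dimensions shows that (ND) implies $q^*(q^*+1)/2\le m+1$.

The next two lemmas are versions of known facts; see [1, 7, 19] for the first and [21] for the second. We prove them in the form needed here. The letters $c$ and $K$ denote positive constants that may change from one occurrence to the next.

**Lemma 1.** *Fix $\mathcal A$, $b$ and $J$ such that (P) has a feasible point with $W\succ0$. Then (ND) and (SC) hold for Lebesgue almost every $C\in\mathcal S_n$.*

*Proof.* For a proper convex function and almost every linear perturbation, there is at most one minimizer, and zero lies in the relative interior of the subdifferential there [8, Cor. 3.5]. Apply this to the indicator function of the compact set of feasible matrices. For almost every $C$, the matrix $C$ lies in the relative interior of the normal cone at the solution $W^*$. By [20, Thm. 23.8] this cone is

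$$\{\lambda I+\mathcal A^T(y)-Z:\ \lambda\in\mathbb R,\ y\in S,\ \langle\eta^*,y\rangle=0,\ Z\succeq0,\ ZW^*=0\}.$$

Relative interiors commute with linear maps [20, Thm. 6.6]. So $C$ has such a representation with $W^*+Z\succ0$ and $\eta^*_i+y_i>0$ on $J$. Since $Z$ is singular, $Z=Z(y)$. Then $e_y(W^*,\eta^*)=0$, so $y\in Y^*$ and (SC) holds.

For an index set $\mathcal I$ and $1\le s\le n$, consider the map $(\lambda,y_{\mathcal I},Z)\mapsto\lambda I+\sum_{i\in\mathcal I}y_iA_i-Z$, where $Z$ ranges over the manifold of positive semidefinite matrices of rank $n-s$. The tangent space at $Z$ is $\{H:U^THU=0\}$, where $U$ spans $\ker Z$. Thus the derivative is onto exactly when $I_s$ and the $U^TA_iU$, $i\in\mathcal I$, span $\mathcal S_s$. By Sard's theorem, almost every $C$ is a regular value of these finitely many maps. For such $C$ every $y\in S$ is nondegenerate. □

**Lemma 2.** *Assume (SC). For $x\in S$ and $\hat y\in\mathbb R^m$ in a bounded set,*

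$$\operatorname{dist}(x,Y^*)^2\le K\big(\langle Z(\hat y),W^*\rangle+\langle\eta^*,x\rangle+\|\hat y-x\|^2\big).$$

*In particular (G$_0$) holds.*

*Proof.* Denote the bracket by $\omega^2$. We may assume $0\le\omega\le1$. The map

$$\tilde Z(y)=(f^*-\langle b,y\rangle)I-M(y)=Z(y)-(f(y)-f^*)I$$

is affine, and $Y^*=\{y\in S:\tilde Z(y)\succeq0\}$. By (2), $|f(\hat y)-f^*|\le K\omega$. Also $\|Z(\hat y)W^*\|^2\le K\langle Z(\hat y),W^*\rangle$, as both matrices are bounded and positive semidefinite. Therefore $\tilde Z(x)\succeq-K\omega I$, $\|\tilde Z(x)W^*\|\le K\omega$, and $0\le x_i\le K\omega$ whenever $\eta^*_i>0$.

It follows that $x$ is within $K\omega$ of a point $x'$ of the affine space

$$\{y:\tilde Z(y)W^*=0,\ y_i=0\text{ whenever }\eta_i^*>0\},$$

which contains $y^\circ$. We have $\tilde Z(x')\succeq-K\omega I$ and $x'_i\ge-K\omega$ on $J$. By (SC), $\tilde Z(y^\circ)$ is positive definite on $\ker W^*$, and $y^\circ_i>0$ for the $i\in J$ with $\eta_i^*=0$. For a large enough constant $K'$, the point $(x'+K'\omega y^\circ)/(1+K'\omega)$ therefore lies in $Y^*$. Its distance from $x$ is $O(\omega)$. Taking $\hat y=x$ and using (2) gives (G$_0$). □

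## 3 The Leading Eigenspace

Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. A *leading $q$-space* of $M(y)$ is the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_q$. The accuracy of models built on such spaces underlies the linear rates in [5, 6]. We use it in the following form.

**Lemma 3.** *Fix a leading $q$-space of $M(y)$ and $\gamma>0$. If $q<n$, assume $\lambda_1(M(y))-\lambda_{q+1}(M(y))\ge\gamma$. For every $W\in\mathcal W$ there are $\tau\ge0$ and $W^c\in\mathcal W$, with range in that space, such that*

$$\|W^c-W\|^2\le2\tau,\qquad\gamma\tau\le\langle M(y),W^c-W\rangle\le\langle Z(y),W\rangle.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the space, and let $v$ be a unit eigenvector in it for $\lambda_1$. Put $\Pi'=I-\Pi$, $\tau=\operatorname{tr}(\Pi'W)$ and $W^c=\Pi W\Pi+\tau vv^T$.

Since $W\succeq0$, we have $\|\Pi W\Pi'\|^2\le(1-\tau)\tau$ and $\|\Pi'W\Pi'\|\le\tau$. Hence $\|W^c-W\|^2\le\tau^2+2(1-\tau)\tau+\tau^2=2\tau$.

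As $\Pi$ commutes with $M(y)$, we have $\langle M(y),W^c-W\rangle=\tau\lambda_1-\langle M(y),\Pi'W\Pi'\rangle\ge\gamma\tau$. The last inequality follows from $\langle M(y),W^c\rangle\le\lambda_1$. □

Nondegeneracy gives an error bound that holds uniformly at all points near $Y^*$. This will let us apply it to the solutions of the proximal subproblems.

**Lemma 4.** *Assume (ND). Let $q^*\le q\le n$ and let $Y\subset Y^*$ be compact. There are $\rho,\gamma,\kappa>0$ such that the following hold whenever $\operatorname{dist}(p,Y)\le\rho$.*

*(a) If $q<n$, then $\lambda_1(M(p))-\lambda_{q+1}(M(p))\ge\gamma$.*

*(b) If $p\in S$, then all $w=(W,\eta)$ and $w'=(W',\eta')$ in $\mathcal W\times T$ satisfy*

$$\|W-W'\|^2\le\kappa\big(e_p(w)+e_p(w')+\|g(w)-g(w')\|^2\big).$$

*Proof.* By compactness it suffices to consider $p$ in a small neighbourhood of one point $\bar y\in Y$. Part (a) follows from the continuity of eigenvalues.

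For (b), let $s=\dim\ker Z(\bar y)$ and $\mathcal I=\mathcal I(\bar y)$. Near $\bar y$, the first $s$ eigenvalues of $M(p)$ are uniformly separated from the others. The leading $s$-space thus has an orthonormal basis $U_p$ that is continuous in $p$. Nondegeneracy says that $H\mapsto\mathcal A_{\mathcal I}(U_{\bar y}HU_{\bar y}^T)$ is injective on matrices of trace zero. For $p$ near $\bar y$ we obtain

$$\|H\|\le K\|\mathcal A_{\mathcal I}(U_pHU_p^T)\|\qquad(H\in\mathcal S_s,\ \operatorname{tr}H=0).\tag{3}$$

Denote the bracket in (b) by $\omega^2$. Since $\mathcal W$ is bounded, we may assume $0\le\omega\le1$. For $i\in\mathcal I\cap J$ the number $p_i$ is bounded away from zero, so (1) gives $\eta_i,\eta_i'\le K\omega^2$. Hence $\|\mathcal A_{\mathcal I}(W-W')\|\le K\omega$.

Apply Lemma 3 at $p$, with $s$ in place of $q$, to $W$ and $W'$. It shows that $W-W'$ is within $K\omega$ of a matrix $U_pHU_p^T$ with $\operatorname{tr}H=0$. By (3), $\|H\|\le K\omega$, and so $\|W-W'\|\le K\omega$. □

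## 4 The Spectral Bundle Method with One Multiplier Update

Fix a weight $u>0$. For a center $x$ and $w=(W,\eta)$, put

$$y_x(w)=x-\frac{g(w)}u,\qquad\varphi_x(w)=\ell_w(x)-\frac{\|g(w)\|^2}{2u}.$$

Completing the square gives

$$\ell_w(y)+\frac u2\|y-x\|^2=\varphi_x(w)+\frac u2\|y-y_x(w)\|^2.\tag{4}$$

The function $\varphi_x$ is concave, with gradient $(M(y_x(w)),-y_x(w))$, and

$$\varphi_x(W+H,\eta)=\varphi_x(w)+\langle M(y_x(w)),H\rangle-\frac{\|\mathcal A(H)\|^2}{2u}.\tag{5}$$

Consequently, if $s=\langle M(y_x(w)),H\rangle\ge0$ and $\|\mathcal A(H)\|^2\le\beta$ with $\beta>0$, then

$$\max_{0\le t\le1}\varphi_x(W+tH,\eta)\ge\varphi_x(w)+\min\Big\{\frac s2,\frac{us^2}{2\beta}\Big\}.\tag{6}$$

Fix $D>0$ with $\|\mathcal A(W-W')\|\le D$ for all $W,W'\in\mathcal W$.

The maximizer $\eta$ of $\varphi_x(W,\cdot)$ over $T$ is given by $\eta_i=\max\{0,(b-\mathcal A(W)-ux)_i\}$ for $i\in J$. For this $\eta$, the point $y_x(W,\eta)$ is the projection of $x-(b-\mathcal A(W))/u$ onto $S$, and it is orthogonal to $\eta$.

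The following is Algorithm 1 of [12] with $\varepsilon_{\rm M}=\infty$ and $\varepsilon_{\rm opt}=0$. A *model* is a nonempty closed convex subset of $\mathcal W$. We omit the stopping test $v_k=0$, which can hold only at an optimal center.

**Algorithm 1.** *Input: $x^0\in S$, $u>0$, $m_L\in(0,\frac12)$ and a model $\widehat{\mathcal W}^0$. Set $\eta^0=0$ and repeat for $k=0,1,\dots$*

1. *(Matrix step) Choose a maximizer $W^{k+1}$ of $\varphi_{x^k}(\cdot,\eta^k)$ over $\widehat{\mathcal W}^k$.*
2. *(Multiplier update) Let $\eta^{k+1}$ maximize $\varphi_{x^k}(W^{k+1},\cdot)$ over $T$. Put $w^{k+1}=(W^{k+1},\eta^{k+1})$, $y^{k+1}=y_{x^k}(w^{k+1})$ and $v_k=f(x^k)-\ell_{w^{k+1}}(y^{k+1})$.*
3. *(Evaluation) Compute $f(y^{k+1})$ and a maximizer $W_S^{k+1}$ of $\langle M(y^{k+1}),\cdot\rangle$ over $\mathcal W$. Choose a model $\widehat{\mathcal W}^{k+1}$ containing $W^{k+1}$ and $W_S^{k+1}$.*
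4. *(Test) The step is serious if $f(y^{k+1})\le f(x^k)-m_Lv_k$, and then $x^{k+1}=y^{k+1}$. Otherwise it is null, and $x^{k+1}=x^k$.*

Constants may now depend on the data, $u$, $m_L$, $\theta$ and a bound on $\|x^0\|$. They do not depend on $k$, on $\varepsilon$ or on the choice of models.

Fix a reference point $z\in S$ and define

$$\delta_k=f(x^k)-f(z),\qquad E_k=f(x^k)-\varphi_{x^k}(w^{k+1}),\qquad\Psi_k=E_k+\frac2{m_L}\delta_k.$$

With $g=g(w^{k+1})$ we have

$$E_k=e_{x^k}(w^{k+1})+\frac{\|g\|^2}{2u},\qquad v_k=E_k+\frac{\|g\|^2}{2u},\qquad0\le E_k\le v_k\le2E_k.\tag{7}$$

We first adapt the null step and descent estimates of [15, 4] to the single update.

**Lemma 5.** *A serious step satisfies $\Psi_{k+1}\le\Psi_k-v_k$. A null step satisfies*

$$\Psi_k-\Psi_{k+1}=E_k-E_{k+1}\ge\min\Big\{\frac{v_k}4,\frac{uv_k^2}{8D^2}\Big\}.$$

*If $\delta_k\ge0$, then $\|x^k-z\|^2\le\|x^0-z\|^2+2\delta_0/(um_L)$.*

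*Proof.* Write $w=(W,\eta)=w^{k+1}$, $y=y^{k+1}$ and $g=g(w)$. The next matrix step uses the multiplier $\eta$, and the update that follows cannot decrease $\varphi_{x^{k+1}}$. Thus

$$\varphi_{x^{k+1}}(w^{k+2})\ge\varphi_{x^{k+1}}(W',\eta)\qquad\text{for all }W'\in\widehat{\mathcal W}^{k+1}.\tag{8}$$

After a serious step, take $W'=W$. This gives

$$E_{k+1}\le e_y(w)+\frac{\|g\|^2}{2u}\le v_k+\frac{\|g\|^2}{2u}\le v_k+E_k.$$

Since $\delta_{k+1}\le\delta_k-m_Lv_k$, the first claim follows.

After a null step, $e_y(w)>(1-m_L)v_k\ge v_k/2$. As $\langle\eta,y\rangle=0$, we have $e_y(w)=\langle M(y),W_S^{k+1}-W\rangle$. Now use (8) and (6) with $H=W_S^{k+1}-W$ and $\beta=D^2$.

Finally, $\ell_w(z)\le f(z)$ gives $\langle g,z-x^k\rangle\le e_{x^k}(w)-\delta_k$. A serious step with $\delta_k\ge0$ therefore satisfies

$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\le\frac2u(E_k-\delta_k)\le\frac{2(\delta_k-\delta_{k+1})}{um_L}.\tag{9}$$

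The $\delta_k$ are nonincreasing, so summation proves the last claim. □

If $Y^*\neq\emptyset$, we take $z$ to be its point of least norm unless stated otherwise, and put

$$N(\varepsilon)=\min\{k:\Psi_k\le\varepsilon\},\qquad0<\varepsilon\le\tfrac12.$$

This count includes null steps and controls the primal iterates as well. By (7) and Lemma 5, every $k\ge N(\varepsilon)$ satisfies

$$f(x^k)-f^*\le\varepsilon,\quad v_k\le2\varepsilon,\quad\|g(w^{k+1})\|\le\sqrt{2u\varepsilon},\quad|\langle C,W^{k+1}\rangle-f^*|\le K\sqrt\varepsilon.$$

**Theorem 1.** *For any choice of models in Algorithm 1 the following hold.*

*(a) For each $z\in S$ there is a $K$, depending also on $z$, such that $f(x^k)\le f(z)+Kk^{-1/3}$ for all $k\ge1$.*

*(b) Under (G$_\theta$), $N(\varepsilon)\le K\varepsilon^{-(1+2\theta)}$.*

*Proof.* For (a), put $\theta=1$ and $z^k=z$, and consider only the initial indices, for which $\delta_k\ge0$. For (b), let $z^k$ be the projection of $x^k$ onto $Y^*$. In both cases $\Psi_k\le\Psi_0\le K$, and Lemma 5 yields $\|x^k-z^k\|^2\le K\delta_k^{1-\theta}$.

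Apply (4) at $y=x^k+t(z^k-x^k)$, $0\le t\le1$. By convexity, $E_k\ge t\delta_k-Kt^2\delta_k^{1-\theta}$. Taking $t=c\delta_k^\theta$ with $c$ small gives $E_k\ge c\delta_k^{1+\theta}$. Either $E_k\ge\Psi_k/2$ or $\delta_k\ge m_L\Psi_k/4$, so

$$v_k\ge E_k\ge c\Psi_k^{1+\theta}.\tag{10}$$

Lemma 5 now gives $\Psi_{k+1}\le\Psi_k-c\Psi_k^{2+2\theta}$. For $\alpha>0$, convexity of $t\mapsto t^{-\alpha}$ shows that

$$0<t'\le t-ct^{1+\alpha}\quad\Longrightarrow\quad(t')^{-\alpha}\ge t^{-\alpha}+\alpha c.\tag{11}$$

With $\alpha=1+2\theta$ we obtain $\Psi_k\le Kk^{-1/(1+2\theta)}$, which proves both parts. □

This contains Theorem 1 of [12]. By (a), $f(x^k)\downarrow f^*$, so all cluster points of $(x^k)$ are optimal. If $Y^*=\emptyset$, it follows that $\|x^k\|\to\infty$. Otherwise $(x^k)$ is bounded, and (9) with $z$ a cluster point shows that it converges.

For the faster rate we need the following property of the models.

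- **(M$_q$)** Each $\widehat{\mathcal W}^{k+1}$ contains all matrices of $\mathcal W$ with range in some leading $q$-space of $M(y^{k+1})$.

The models in [12, Sect. 5] consist of the matrices $PVP^T+\alpha\overline W$ with $V\succeq0$, $\alpha\ge0$ and $\operatorname{tr}V+\alpha=1$. They satisfy (M$_q$) if $q$ leading eigenvectors are put into the span of $P$ at each evaluation.

The error in the sign constrained proximal problem is

$$\sigma_k=\min_{y\in S}\Big\{f(y)+\frac u2\|y-x^k\|^2\Big\}-\varphi_{x^k}(w^{k+1})\in[0,E_k].$$

The key point is that a null step reduces it by a factor that does not depend on the center.

**Lemma 6.** *Assume (ND) and (M$_q$) with $q\ge q^*$. There are constants $k_0$ and $c\in(0,1)$ such that $\sigma_{k+1}\le(1-c)\sigma_k$ for every null step $k\ge k_0$.*

*Proof.* Write $x=x^k$, $w=(W,\eta)=w^{k+1}$ and $y=y^{k+1}$. Let $p$ be the minimizer in the definition of $\sigma_k$.

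The projections of the centers onto $Y^*$ lie in a fixed compact set $Y\subset Y^*$. Take $\rho,\gamma,\kappa$ from Lemma 4. By Theorem 1(b) with $\theta=1$, both $\delta_k$ and $E_k$ tend to zero, uniformly over the runs considered. By compactness, so does $\operatorname{dist}(x^k,Y)$. The proximal map is nonexpansive and fixes $Y$, and $\|y-x\|^2\le2E_k/u$. Hence there is a constant $k_0$ such that $p$ and $y$ are within $\rho$ of $Y$ for $k\ge k_0$.

By (1) and (4),

$$\sigma_k=e_p(w)+\frac u2\|y-p\|^2.$$

The optimality condition for $p$ provides $w_p=(W_p,\eta_p)\in\mathcal W\times T$ with $e_p(w_p)=0$ and $g(w_p)=u(x-p)$. Then $\sigma_k=\varphi_x(w_p)-\varphi_x(w)$ and $g(w)-g(w_p)=u(p-y)$. Lemma 4(b) gives

$$\|W_p-W\|^2\le K\sigma_k.$$

Because the multiplier has just been updated, $\langle y,\eta\rangle=0\le\langle y,\eta_p\rangle$. Concavity of $\varphi_x$ therefore yields

$$\sigma_k\le\langle M(y),W_p-W\rangle-\langle y,\eta_p-\eta\rangle\le\langle M(y),W_p-W\rangle.$$

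Apply Lemma 3 at $y$ to $W_p$, and put $H=W_p^c-W$. We obtain

$$s:=\langle M(y),H\rangle\ge\sigma_k+\gamma\tau,\qquad\|H\|^2\le2\|W_p-W\|^2+4\tau\le Ks.$$

If $s=0$, then $\sigma_{k+1}\le\sigma_k=0$. Otherwise use (6) with $\beta=Ks$. By (M$_q$) the segment from $W$ to $W_p^c$ lies in $\widehat{\mathcal W}^{k+1}$, so (8) gives $\sigma_k-\sigma_{k+1}\ge cs\ge c\sigma_k$. □

**Theorem 2.** *Assume (ND), (G$_\theta$) and (M$_q$) with $q\ge q^*$. For every $u>0$ and $m_L\in(0,\frac12)$, Algorithm 1 satisfies*

$$N(\varepsilon)\le\begin{cases}K\log^2(1/\varepsilon)&\text{if }\theta=0,\\ K\varepsilon^{-\theta}\log(1/\varepsilon)&\text{if }0<\theta\le1.\end{cases}$$

*In particular, $f(x^k)-f^*\le K\exp(-c\sqrt k)$ if $\theta=0$.*

*Proof.* For $k<N(\varepsilon)$, (10) gives $v_k\ge c\varepsilon^2$. If such a step is null, Lemma 5 yields

$$\sigma_k\ge\sigma_k-\sigma_{k+1}=E_k-E_{k+1}\ge c\varepsilon^4.$$

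On the other hand, $\sigma_k\le\Psi_0$ for all $k$. By Lemma 6, a run of consecutive null steps with indices in $[k_0,N(\varepsilon))$ has length at most $K\log(1/\varepsilon)$.

The sequence $\Psi_k$ is nonincreasing, and by (10) each serious step gives $\Psi_{k+1}\le\Psi_k-c\Psi_k^{1+\theta}$. The number of serious steps before $N(\varepsilon)$ is therefore at most $K\log(1/\varepsilon)$ if $\theta=0$. By (11) it is at most $K\varepsilon^{-\theta}$ if $\theta>0$. There is at most one more run of null steps than there are serious steps. Multiplying the bounds and adding $k_0$ completes the proof. □

The growth inequality was used only on a bounded set containing the centers, where it always holds with some $\theta<1$. So (ND) and (M$_q$) with $q\ge q^*$ alone give $N(\varepsilon)=o(\varepsilon^{-1})$. Lemmas 1 and 2 give the following consequence.

**Corollary 1.** *Fix constraints for which (P) has a feasible point with $W\succ0$. For almost every $C$, Algorithm 1 satisfies $N(\varepsilon)=O(\log^2(1/\varepsilon))$, provided (M$_q$) holds with $q\ge q^*$. The choice $q=\min\{n,\lfloor\sqrt{2m+2}\rfloor\}$ is large enough.*

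The corollary applies, for example, to the max-cut relaxation with any fixed family of triangle inequalities, where the scaled identity is feasible.

## 5 A Linearly Convergent Variant

With the exact model $\widehat{\mathcal W}^k=\mathcal W$, the null steps of Algorithm 1 form an iteration of Dykstra type (cf. [22]). Its serious steps are steps of Douglas–Rachford splitting. This suggests replacing the descent test by a relative error test, an idea developed for that splitting by Eckstein and Yao [10]. For local linear convergence of the splitting on semidefinite programs with full projections, see [14].

The variant below evaluates $f$ before the multiplier update, at a point that may lie outside $S$. Its centers remain in $S$, but their objective values need not decrease.

**Algorithm 2.** *Input: $x^0\in S$, $u>0$, an integer $q\le n$ and a model $\widehat{\mathcal W}$. Start from the state $(x,\eta)=(x^0,0)$ and repeat the following steps.*

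1. *(Matrix step) Choose a maximizer $W$ of $\varphi_x(\cdot,\eta)$ over $\widehat{\mathcal W}$. Put $\hat y=y_x(W,\eta)$.*
2. *(Evaluation) Compute $e=\langle Z(\hat y),W\rangle$ and a leading $q$-space of $M(\hat y)$. Choose a new model containing $W$ and all matrices of $\mathcal W$ with range in that space.*
3. *(Test) If $e\le\frac u4\|\hat y-x\|^2$, let $\eta^+$ maximize $\varphi_x(W,\cdot)$ over $T$ and move to the state $(y_x(W,\eta^+),\eta^+)$ (serious step). Otherwise keep the state (null step).*

**Theorem 3.** *Assume (SC), (ND) and $q\ge q^*$. After $k$ iterations, the center $x$ of Algorithm 2 satisfies $\operatorname{dist}(x,Y^*)+f(x)-f^*\le K\exp(-ck)$.*

*Proof.* Take $(W^*,\eta^*)$ from (SC). For a state $(x,\eta)$ put $z=x-\eta/u$, and for $y^*\in Y^*$ put $z^*=y^*-\eta^*/u$. By complementarity, $x$ is the projection of $z$ onto $S$, and $x+\eta/u$ arises from $z$ by taking absolute values on $J$. The same holds for $z^*$, and both operations are nonexpansive. Let $d=\operatorname{dist}(z,Y^*-\eta^*/u)$. Then $\operatorname{dist}(x,Y^*)\le d$. Since $f$ is Lipschitz, it suffices to bound $d$.

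*Serious steps.* Put $r=\hat y-x$, so that $g(W,\eta)=-ur$, and let

$$G=e_{y^*}(W,\eta)+\langle Z(\hat y),W^*\rangle+\langle\eta^*,x\rangle\ge0.$$

By (1), $\ell_{(W,\eta)}(y^*)=f(\hat y)-e-\langle\eta,\hat y\rangle-u\langle r,y^*-\hat y\rangle$. Using (2) and $\langle\eta,x\rangle=0$, we find

$$G=e-u\langle r,z-z^*\rangle-u\|r\|^2.\tag{12}$$

A serious step replaces $z$ by $x-(b-\mathcal A(W))/u=z+r$. By (12) and the test,

$$u\|z+r-z^*\|^2\le u\|z-z^*\|^2-2G-\frac u2\|r\|^2.\tag{13}$$

Thus the states are bounded, and so are the points $\hat y$. From now on choose $y^*$ with $\|z-z^*\|=d$. These points lie in a compact set $Y\subset Y^*$.

Lemma 2 gives $\operatorname{dist}(x,Y^*)^2\le K(G+\|r\|^2)$. Lemma 4(b) with $p=y^*$ gives the same bound for $\|W-W^*\|^2$. Since $\eta-\eta^*=ur-\mathcal A(W-W^*)$, every iteration satisfies

$$d^2\le K(G+\|r\|^2).\tag{14}$$

By (13) and (14), each serious step multiplies $d$ by at most $1-c$.

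*Null steps.* Fix a state with $d>0$ and number its iterations $i=1,2,\dots$. In a null step $u\|r\|^2<4e_i$. Then (12) and (14) give $d^2\le K(e_i+d\sqrt{e_i})$, and hence

$$e_i\ge cd^2.\tag{15}$$

Let $\hat p$ minimize $f(y)-\langle\eta,y\rangle+\frac u2\|y-x\|^2$ over $\mathbb R^m$. Let $\chi_i$ be the minimum value minus $\varphi_x(W_i,\eta)$. The $\chi_i$ are nonincreasing, and (1) and (4) give

$$\chi_i=\min_y\Big\{\langle Z(y),W_i\rangle+\frac u2\|y-\hat y_i\|^2\Big\},\qquad\frac u2\|\hat y_i-\hat p\|^2\le\chi_i\le e_i.\tag{16}$$

Mark the quantities of the preceding serious step by a minus sign. That step changed $x+\eta/u$, and hence $y_x(W_-,\eta)$, by at most $\|r_-\|$. The matrix $W_-$ is still in the model. Applying the first formula of (16) to $W_-$ with $y=\hat y_-$, and then (13), we get

$$\chi_1\le e_-+\frac u2\|r_-\|^2\le Kd_-^2.$$

For the initial state, $\chi_1\le Kd_-^2$ holds with $d_-:=\max\{1,d\}$.

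The points $\hat p$ and $y^*$ are the proximal points of $f$ at $x+\eta/u$ and $y^*+\eta^*/u$, so $\|\hat p-y^*\|\le d$. With (15) and (16), a null step has $\|\hat y_i-y^*\|\le K\sqrt{e_i}$. If $\|\hat y_i-y^*\|$ exceeds the radius $\rho$ of Lemma 4, then $e_i\ge c$, and (6) gives $\chi_i-\chi_{i+1}\ge c$. This happens at most $K$ times per state. Call the remaining null steps *near*.

Let step $i$ be near and put $h=\|\hat y_{i+1}-\hat y_i\|$. By optimality, $W_{i+1}$ maximizes $\langle M(\hat y_{i+1}),\cdot\rangle$ over the new model. Expanding (5) at $W_{i+1}$ thus gives $\chi_i-\chi_{i+1}\ge uh^2/2$. For any $V\in\mathcal W$, Lemma 3 at $\hat y_i$ provides $V^c$ in the new model, and

$$\langle M(\hat y_{i+1}),V-W_{i+1}\rangle\le\langle M(\hat y_{i+1}),V-V^c\rangle\le-\gamma\tau+\|\mathcal A\|h\sqrt{2\tau}\le Kh^2.$$

Maximizing over $V$, we obtain $\chi_{i+1}\le e_{i+1}\le L(\chi_i-\chi_{i+1})$ for a constant $L>0$. So each near step multiplies $\chi_i$ by at most $L/(1+L)$. If a near step $i$ is preceded by $t$ near steps and followed by a null step, then

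$$cd^2\le e_{i+1}\le L\chi_i\le K\Big(\frac L{1+L}\Big)^td_-^2.$$

The state therefore lasts at most $K(1+\log(d_-/d))$ iterations.

There are at most $K\log(1/\varepsilon)$ states with $d>\varepsilon$, and their terms $\log(d_-/d)$ telescope. Hence $d\le\varepsilon$ after $K\log(1/\varepsilon)$ iterations, and $d$ never increases. □

## 6 Examples and Lower Bounds

We return to Algorithm 1 and show that Theorems 1(b) and 2 are sharp for $\theta=0$. Both examples use the exact model, which satisfies (M$_n$).

**Theorem 4.** *Let $u>0$ and $m_L\in(0,\frac12)$, and run Algorithm 1 with $\widehat{\mathcal W}^k=\mathcal W$ for all $k$.*

*(a) There are an instance with $n=m=4$ satisfying (SC) and (ND), and a starting point, such that $f(x^k)-f^*\ge c\exp(-K\sqrt k)$ for all $k$.*

*(b) There is an instance with $n=3$ and $m=2$, satisfying (SC) and having a unique dual solution, with the following property. For every small $\varepsilon>0$, some starting point in the unit ball needs at least $c/\varepsilon$ iterations to reach $f(x^k)-f^*\le\varepsilon$.*

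*Proof.* Multiplying $C$, $\mathcal A$, $b$ and the weight by a common positive factor leaves $x^k$ unchanged. So let $u=1$.

Both instances have $J=\{1\}$, and all centers will have first coordinate zero. With the exact model, the matrix step at center $x$ and multiplier $\eta$ gives a point $\hat y=y_x(W,\eta)$ with $\langle Z(\hat y),W\rangle=0$. It is the unique solution of

$$\eta+x-\hat y\in\partial f(\hat y),\tag{17}$$

and the left side equals $b-\mathcal A(W)$. Put $\tau=\hat y_1$. If $\eta_1\ge\tau$, the trial point $y^+$ is $\hat y$ with its first coordinate replaced by zero. The new pair $w^+=(W,\eta^+)$ then satisfies

$$\eta^+_1=\eta_1-\tau,\qquad\ell_{w^+}(y^+)=f(\hat y)-\tau\eta_1^+.\tag{18}$$

(a) Put $\mu=m_L/8$ and $F(s)=\mu(\sqrt{1+s^2}-1)$. For $y=(t,a,a',d)$ let

$$M(y)=\begin{pmatrix}a+t&a'\\a'&-a-t\end{pmatrix}\otimes I_2+\mu I_2\otimes\begin{pmatrix}0&d+t\\d+t&-2\end{pmatrix},\qquad b=(1,0,0,0).$$

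Then $f(y)=\sqrt{(a+t)^2+a'^2}+F(d+t)+t$, so $Y^*=\{0\}$ and $f^*=0$. Condition (SC) holds with $W^*=\frac12I_2\otimes\operatorname{Diag}(1,0)$ and $\eta^*=(1,0,0,0)$. On $\ker Z(0)$, the coefficient matrices of $a$ and $a'$ span the matrices of trace zero, which gives (ND).

Let $\Lambda=F'\circ(\mathrm{id}+F')^{-1}$. Then $\Lambda(0)=0$ and $0<\Lambda'\le\mu$, with $\Lambda'\ge\mu/4$ on $[-1,1]$. At a center $x=(0,a,0,d)$, let $\tau$ be the unique root of

$$2\tau+a+\Lambda(d+\tau)=\eta_1-1,\tag{19}$$

and put $\xi=a+\tau$, $\zeta=\Lambda(d+\tau)$. Suppose that $|\xi|+|\zeta|\le1$. Then $\hat y=(\tau,-\tau,0,d-\zeta)$ solves (17), with subgradient $(1+\xi+\zeta,\xi,0,\zeta)$, and (18) applies. Using the convexity of $F$, we get

$$y^+=(0,-\tau,0,d-\zeta),\quad f(y^+)=|\tau|+F(d-\zeta),\quad\ell_{w^+}(y^+)\le F(d-\zeta)-\tau\xi\le F(d-\zeta)+\frac{a^2}4.\tag{20}$$

A null step subtracts $\tau$ from the right side of (19). The left side has slope between $2$ and $2+\mu$, so the root is multiplied by a factor in $[\frac12,1)$.

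Start at $x^0=(0,0,0,d_0)$ with $d_0=\mu/600$. We show by induction that every iteration satisfies

$$0<d\le d_0,\qquad f(x)=|a|+F(d)\le2\mu d^2,\qquad|\tau|\le0.6.\tag{21}$$

These bounds imply $|\xi|+|\zeta|\le1$. They hold initially, where $|\tau|\le(1+\mu d_0)/2$, and null steps preserve them.

In a serious step, $|\tau|\le f(y^+)\le2\mu d^2\le d/2$. Therefore

$$\mu d/8\le\zeta\le2\mu d.\tag{22}$$

By (20), $\ell_{w^+}(y^+)\le\mu d^2/2+\mu^2d^4\le\mu d^2$. The descent test then gives

$$f(y^+)\le(1-m_L)2\mu d^2+m_L\mu d^2=2\mu d^2(1-4\mu)\le2\mu(d-\zeta)^2.$$

Let $\tau'$ be the first root at the new center. Subtracting the two instances of (19) yields

$$(2+\nu)(\tau'-\tau)=\nu\zeta+a,$$

where $\nu$ is a value of $\Lambda'$ between $d+\tau$ and $d-\zeta+\tau'$. Hence $|\tau'|\le\mu^2d+3\mu d^2\le d$, which completes the induction. It also shows that $\nu\ge\mu/4$, so

$$\tau'\ge\frac{\mu^2d}{96}-3\mu d^2\ge\frac{\mu^2d}{200}.$$

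Let $d_j$ be the last coordinate of the center after $j\ge1$ serious steps. By (22),

$$(1-2\mu)^jd_0\le d_j\le(1-\mu/8)^jd_0.$$

At this center the root starts at a value of at least $\mu^2d_j/200$, and a null step at best halves it. A serious step requires it to be at most $2\mu d_j^2$. The number of null steps at this center is therefore at least

$$\log_2\frac{\mu}{400d_j}\ge\log_2\frac{d_0}{d_j}\ge\frac{\mu j}8.$$

If the first $k$ iterations contain $j$ serious steps, then $k\ge\mu j(j-1)/16$, so $j\le1+4\sqrt{k/\mu}$. The claim follows from $f(x^k)\ge F(d_j)\ge\frac\mu3(1-2\mu)^{2j}d_0^2$.

(b) Now put $F(s)=\sqrt{1+s^2}-1$ and $b=0$, and let

$$M(t,d)=\begin{pmatrix}0&0&0\\0&t&d\\0&d&t-2\end{pmatrix},\qquad f(t,d)=\max\{0,t+F(d)\}.$$

Again $Y^*=\{0\}$ and $f^*=0$. Condition (SC) holds with $W^*=\operatorname{Diag}(\frac12,\frac12,0)$ and $\eta^*=(\frac12,0)$.

Start at $x^0=(0,d_0)$, where $0<d_0\le1$ and $\delta:=F(d_0)=2\varepsilon$. At this center, by the intermediate value theorem, the equations

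$$\xi=\eta_1+F(\hat d),\qquad\hat d+\xi F'(\hat d)=d_0$$

have a solution with $\xi\in[\eta_1,\eta_1+\delta]$ and $\hat d\in(0,d_0]$. If $\xi\le1$, then $\hat y=(-F(\hat d),\hat d)$ solves (17). By (18), $\eta_1^+=\xi$, and the predicted decrease is $\delta-\xi F(\hat d)\ge(1-\xi)\delta$. The actual decrease is

$$F(d_0)-F(\hat d)\le\xi F'(d_0)^2\le\xi d_0^2\le3\xi\delta.$$

The step is thus null whenever $\xi\le m_L/4$. The multiplier starts at zero and grows by at most $\delta$ per step. So the first $\lfloor m_L/(8\varepsilon)\rfloor$ steps are null. □

If the sign constrained subproblem is solved exactly on these two instances, one obtains the proximal point method. By quadratic growth it needs only $O(\log(1/\varepsilon))$ steps. The slowdown in Theorem 4 is therefore caused by the single multiplier update, and part (b) shows that (ND) cannot be dropped from Theorem 2, whose constants are uniform over bounded starting points. We do not know whether a polylogarithmic bound holds for Algorithm 1 when $q^*>1$ and each evaluation supplies only one new eigenvector.
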